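# Tail Regret without Hindsight: The Price of Partial Feedback in Risk-Averse Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse decision-focused learning minimizes the Conditional Value-at-Risk (CVaR) of regret at a level $\alpha$, using the hindsight optimum of every training instance. We determine how far this requirement can be relaxed when each instance reveals the costs of only $k$ decisions, chosen by the learner. We assume bounded costs and a finite policy class, and we do not restrict computation. Approximation ratios hold in expectation, up to an additive error that vanishes with the sample size.

With one observed decision and $\alpha\ge1/2$, the best worst-case ratio is $1/(1-\alpha)$, which risk-neutral learning already attains. With two observed decisions, the ratio 2 is attainable for every $\alpha$ and every compact feasible set in $\mathbb R^d$. The sample size is polynomial in $d$ for fixed $\alpha$ and accuracy. For $\alpha\ge3/4$, this factor is optimal in a strong sense. For every $\delta>0$, there are 0/1 problems on which $d^{1-\delta}$ observed decisions and arbitrarily many instances still give ratio $2-o(1)$, although $d$ observed decisions reveal everything. For $\alpha\ge3/4$, problems with $M$ decisions, and $3\le k\le M/120$, the optimal ratio is $1+\exp(-\Theta(k^2/M))$.

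## 1 Introduction

Routes, schedules and portfolios are usually chosen before their costs are known. *Decision-focused learning* (DFL) fits a cost predictor according to the regret of the decisions it induces (Elmachtoub and Grigas 2022). Mandi et al. (2026) propose a risk-averse version whose target is the CVaR of regret. They distinguish this target from the CVaR of the realized cost, train for it with a reweighting scheme called RESTRO, and prove a generalization bound.

Both their algorithm and their bound use the complete cost vector of each training instance, and in particular its hindsight optimum. A dispatcher, however, often learns only the travel times of the routes that were driven. For expected regret this is no fundamental obstacle, because the hindsight optimum cancels when two policies are compared. In the CVaR of cost, it never appears. In the CVaR of regret, it determines which instances form the tail.

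We therefore ask: *how well can any method minimize the CVaR of regret if each training instance reveals the costs of only $k$ decisions?*

We call each such observation a *probe* and let the learner choose its probes. Costs are bounded, and the benchmark is the best member of a finite policy class. Ratios hold in expectation, up to a vanishing additive error. The results concern information and not running time. Our contributions are the following.

- **One probe gives nothing beyond risk-neutral learning.** For $\alpha\ge1/2$, the optimal ratio in the worst case over feasible sets is $1/(1-\alpha)$ (Propositions 1 and 4).
- **Two probes give the ratio 2.** This holds for every risk level and every compact feasible set in $\mathbb R^d$. For fixed $\alpha$ and accuracy, the sample size is polynomial in $d$ (Proposition 2). At $\alpha=0.99$, a second probe thus lowers the worst-case ratio from 100 to 2.
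- **Almost linearly many probes may do no better than two.** For $\alpha\ge3/4$ and fixed $\delta>0$, we construct 0/1 problems on which $d^{1-\delta}$ probes cannot beat $2-O(1/d)$, whatever the sample size (Proposition 5).
- **We determine the transition from 2 to 1.** For $M$ decisions, $\alpha\ge3/4$ and $3\le k\le M/120$, the optimal ratio is $1+\exp(-\Theta(k^2/M))$. With $N\ge M$ instances, $k^2$ becomes $k\min\{k,\log N\}$, and the upper bound has an explicit additive error. For $\alpha\ge1-1/M$, we identify the ratio as one plus a classical polynomial approximation error, up to two probes and a factor $1-1/M$ (Proposition 7).

Section 2 discusses earlier work. Section 3 develops the learners, Section 4 proves the lower bounds and matches them with the upper bounds, and Section 5 concludes.

## 2 Related Literature

**Risk-averse regret minimization.** Mandi et al. (2026) work with full feedback. The inequality that makes the risk-neutral solution a $1/(1-\alpha)$-approximation is known from ordered weighted averaging (Kasperski and Zieliński 2015; see Baak et al. 2023 for regret). Poursoltani et al. (2024) use the risk of the cost difference to a benchmark policy as a criterion in its own right. Our two-probe learner uses a criterion of this kind as a proxy for hindsight regret, with a selection rule modeled on minimum-distance estimation (Yatracos 1985).

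**Partial feedback and counterfactual losses.** Hu et al. (2024) study contextual linear optimization with bandit and semi-bandit feedback for the expected cost. Kallus (2023) bounds the CVaR of an unobserved treatment effect, and Ben-Michael et al. (2024) learn minimax policies for partially identified utilities. The closest result is that of Koch and Imai (2025). With one outcome observed per unit, they show that differences in counterfactual risk are identifiable exactly when the loss is additive in the potential outcomes, up to a term independent of the decision. That result says when exact comparison is possible. We determine the best approximation ratio for tail regret and how it changes when several outcomes are observed jointly. We know of no earlier result of this kind.

**Approximate inclusion–exclusion.** Linial and Nisan (1990), Kahn et al. (1996) and Buhrman et al. (1999) studied how well low-degree polynomials approximate the OR function. Bogdanov et al. (2016) relate such approximations to indistinguishable distributions. Trade-offs involving coefficient size appear in Bogdanov and Williamson (2017), Huang and Viola (2022) and, in statistics, Wu and Yang (2019).

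Our Lemmas 3 and 4 are variants of these known estimates, proved here in the forms we need. Proposition 5 uses a theorem of Sherstov (2022). The new part is the connection to tail regret in both directions, including a comparison inequality (Lemma 2) that turns relative error $\varepsilon$ into the ratio $1+\varepsilon$. We combine the comparisons through a symmetric game, as Dudík et al. (2015) do for dueling bandits.

## 3 Methodology

Section 3.1 defines the model, and Section 3.2 illustrates the difficulty. Section 3.3 treats one and two probes. Sections 3.4 and 3.5 show how to use further probes.

### 3.1 Preliminaries: Learning from Probes

Let $\mathcal W\subset\mathbb R^d$ be the feasible set, let $M=|\mathcal W|\le\infty$, and let $v^\star(c)=\min_{w\in\mathcal W}c^\top w$. An instance is a context–cost pair $(x,c)\sim\mathcal D$. A *policy* $\pi$ is a measurable map from contexts to $\mathcal W$. Its cost, regret and tail regret are

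$$a_\pi=c^\top\pi(x),\qquad R_\pi=a_\pi-v^\star(c),\qquad V(\pi)=\mathrm{CVaR}_\alpha(R_\pi).$$

This is the joint-distribution tail of Mandi et al. (2026).

Put $\tau=1-\alpha\in(0,1)$. For bounded $X\ge0$, we use the representation of Rockafellar and Uryasev (2002) and its integral form:

$$\mathrm{CVaR}_\alpha(X)=\min_{\eta}\Big\{\eta+\frac{\mathbb E(X-\eta)_+}{\tau}\Big\}=\int_0^\infty\min\Big\{1,\frac{\Pr(X>t)}\tau\Big\}\,dt. \tag{1}$$

If $X\in[0,1]$, the minimum is attained in $[0,1]$. CVaR is monotone, subadditive and translation-equivariant. For $X\ge0$, it satisfies $\mathbb EX\le\mathrm{CVaR}_\alpha(X)\le\mathbb EX/\tau$.

**Assumption 1 (Standing assumptions).**

- (A1) The $N$ training instances are independent draws from $\mathcal D$.
- (A2) The set $\mathcal W$ is compact, and almost surely $c^\top w\in[0,1]$ for all $w\in\mathcal W$.
- (A3) The benchmark class $\Pi$ is finite. We write $\mathrm{OPT}=V(\pi^\star)=\min_{\pi\in\Pi}V(\pi)$.

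For example, $\Pi$ may consist of the policies induced by a point predictor with finite-precision parameters. Then $\log|\Pi|$ is at most the number of bits in the model.

A *$k$-probe learner* sees the training contexts. It then asks for values $c_i^\top w$ with $w\in\mathcal W$, at most $k$ times for each instance $i$. It may do so adaptively, at random and in any order. Finally, it outputs a policy $\hat\pi$. The learners we construct probe nonadaptively and output a member of $\Pi$, so point prediction at inference time is preserved.

Let $\rho_k(M)$ be the infimum of all $\rho$ with the following property. For every $\mathcal W$ with $M$ decisions, every finite $\Pi$ and every $\gamma>0$, there are a sample size and a $k$-probe learner such that

$$\mathbb E\,V(\hat\pi)\le\rho\cdot\mathrm{OPT}+\gamma\qquad\text{for every }\mathcal D\text{ satisfying (A2)}.$$

Probing a basis of $\operatorname{span}\mathcal W$ reveals the cost of every decision. Thus $d$ probes allow empirical CVaR minimization, which has ratio 1.

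Throughout, $C$ denotes an absolute constant that may change between occurrences, and

$$r_N=\sqrt{\log(2N|\Pi|)/N}.$$

We use one consequence of Hoeffding's maximal inequality. Consider at most $(N+1)^2|\Pi|^2$ averages, each of $N$ i.i.d. variables with values in $[-B,B]$. Then

$$\mathbb E\big[\text{largest deviation of an average from its mean}\big]\le3Br_N. \tag{2}$$

### 3.2 Motivation: Unobserved Routes Decide the Tail

**Illustrative example.** Table 1 describes three routes, and we take $\alpha=0.9$. Routes A and B are each delayed in one rare scenario. Route C is usually slow, but it is very fast in one of the two rare scenarios.

*Table 1: Travel times in minutes.*

| Scenario | Probability | A | B | C, Case 1 | C, Case 2 |
|---|---|---|---|---|---|
| Normal | 0.8 | 30 | 30 | 60 | 60 |
| B delayed | 0.1 | 30 | 40 | 20 | 60 |
| A delayed | 0.1 | 40 | 30 | 60 | 20 |

In Case 1, the tail regrets of A, B and C are 10, 20 and 30. In Case 2, they are 20, 10 and 30. Route C is never the right choice, yet it decides between A and B by a factor of 2.

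Probing A and C together would distinguish the two cases. Our lower bounds replace C by many decisions, arranged so that no $k$ of them reveal when a fast one exists. First we show that unobserved decisions can never force a factor larger than 2.

### 3.3 Guarantees with One and Two Probes

We need the barycentric spanner construction (Awerbuch and Kleinberg 2008), stated for a space of functions.

**Lemma 1.** *Let $\mathcal P$ be a $J$-dimensional space of continuous functions on a compact set $\mathcal U$. There are points $u_1,\dots,u_J\in\mathcal U$ and continuous functions $\lambda_j:\mathcal U\to[-1,1]$ such that $P(u)=\sum_j\lambda_j(u)P(u_j)$ for all $P\in\mathcal P$ and $u\in\mathcal U$.*

*Proof.* Fix a basis $P_1,\dots,P_J$ and choose the points to maximize $|\det(P_i(u_j))|$. The maximum is positive. By Cramer's rule, $\lambda_j(u)$ is the determinant with $u_j$ replaced by $u$, divided by the maximal determinant. ∎

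**Proposition 1 (One probe).** *Under Assumption 1, some one-probe learner satisfies $\mathbb EV(\hat\pi)\le(\mathrm{OPT}+Cd\,r_N)/\tau$.*

*Proof.* Apply Lemma 1 to the linear functions on $\mathcal W$, so that $J\le d$. On each instance, probe $u_j$ for a uniformly random $j$. The variable $J\lambda_j(\pi(x))\,c^\top u_j$ has mean $\mathbb Ea_\pi$ and absolute value at most $d$.

Output the policy with the smallest estimated mean cost. By (2), its expected regret exceeds $\mathbb ER_{\pi^\star}$ by at most $6d\,r_N$ on average. Now use $V(\pi)\le\mathbb ER_\pi/\tau$ and $\mathbb ER_{\pi^\star}\le\mathrm{OPT}$. ∎

**Proposition 2 (Two probes).** *Let Assumption 1 hold, let $\ell\ge1$ be an integer, and put $J_\ell=\min\{\binom{d+\ell}{\ell},M^2\}$. Some two-probe learner satisfies*

$$\mathbb EV(\hat\pi)\le2\,\mathrm{OPT}+\frac C\tau\Big(\frac1\ell+J_\ell\,r_N\Big).$$

*Proof.* *Step 1: a pairwise proxy.* Define

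$$\Gamma(\pi,\pi')=\mathrm{CVaR}_\alpha\big((a_\pi-a_{\pi'})_+\big)=\min_{\eta\in[0,1]}\Big\{\eta+\frac{\mathbb E(a_\pi-a_{\pi'}-\eta)_+}\tau\Big\}. \tag{3}$$

Pointwise, $(a_\pi-a_{\pi'})_+\le R_\pi\le R_{\pi'}+(a_\pi-a_{\pi'})_+$. Hence

$$\Gamma(\pi,\pi')\le V(\pi)\le V(\pi')+\Gamma(\pi,\pi').$$

Suppose that $\hat\Gamma$ approximates $\Gamma$ with maximum error $\xi$. Choose $\hat\pi\in\Pi$ to minimize $\max_{\pi'\in\Pi}\hat\Gamma(\hat\pi,\pi')$. Then

$$V(\hat\pi)\le\mathrm{OPT}+\Gamma(\hat\pi,\pi^\star)\le\mathrm{OPT}+\max_{\pi'}\Gamma(\pi^\star,\pi')+2\xi\le2\,\mathrm{OPT}+2\xi.$$

*Step 2: a few pairs determine all pairs approximately.* The function $z\mapsto(z-\eta)_+$ is 1-Lipschitz. By Jackson's theorem (DeVore and Lorentz 1993), some polynomial $P_\eta$ of degree at most $\ell$ approximates it within $C/\ell$ on $[-1,1]$.

Apply Lemma 1 to the polynomials of degree at most $\ell$, restricted to $\mathcal U=\{w-w':w,w'\in\mathcal W\}$. This space has dimension $J\le J_\ell$, and it contains $u\mapsto P_\eta(c^\top u)$ for every $c$. Therefore

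$$P_\eta(a_\pi-a_{\pi'})=\sum_{j=1}^J\lambda_j\big(\pi(x)-\pi'(x)\big)\,P_\eta(c^\top u_j). \tag{4}$$

*Step 3: estimation.* Each $u_j$ is a difference of two decisions, so two probes reveal $c^\top u_j$. On each instance, do this for a uniformly random $j$. Multiplying the $j$th term of (4) by $J$ gives an unbiased estimate of the left side, bounded by $CJ$.

Substitute the sample averages into (3), and minimize over the grid $\{0,1/N,\dots,1\}$ to obtain $\hat\Gamma$. Rounding $\eta$ up to the grid increases the objective in (3) by at most $1/N$. Thus (2) gives $\mathbb E\xi\le C(1/\ell+Jr_N)/\tau$. ∎

**Remark 1 (Sample size).** For additive error $\gamma\le1$, take $\ell=\lceil C/(\tau\gamma)\rceil$. Then $(d+1)^{O(1/(\tau\gamma))}\log(2|\Pi|)$ instances suffice, even if there are exponentially or infinitely many decisions. The learner never determines a hindsight optimum.

### 3.4 From Pairs to $k$ Probes

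Now let $2\le M<\infty$. The hindsight optimum is at most $u$ exactly when the count

$$s(u)=|\{w\in\mathcal W:c^\top w\le u\}|$$

is nonzero. We spend two probes on a pair of decisions and use the other $K=k-2$ to estimate this indicator.

For a function $F:\{0,1\}^K\to[-A,A]$, let $q(s)$ be its mean when the inputs are independent Bernoulli variables with parameter $s/M$. We call $F$ a *detector* with *error* $\varepsilon\le1$ and *magnitude* $A$ if

$$q(0)=1,\qquad|q(s)|\le\varepsilon\quad\text{for }s=1,\dots,M-1.$$

Estimating each tail regret separately with relative error $\varepsilon$ would give the ratio $(1+\varepsilon)/(1-\varepsilon)$, which is unbounded as $\varepsilon\to1$. We obtain $1+\varepsilon$ by comparing policies directly.

A *candidate* is a pair $\sigma=(\pi,\eta)\in\Pi\times[0,1]$. Its objective is $\Phi(\sigma)=\eta+\mathbb E(R_\pi-\eta)_+/\tau$. For candidates $\sigma=(\pi,\eta)$ and $\sigma'=(\pi',\eta')$, put

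$$y=a_\pi-\eta,\qquad y'=a_{\pi'}-\eta',\qquad b=\min\{a_\pi,a_{\pi'}\},$$

and define

$$\tilde\chi(u)=1-\mathbf 1[u<b]\,q(s(u)),\qquad\Delta(\sigma,\sigma')=\eta-\eta'+\frac1\tau\,\mathbb E\int_{y'}^{y}\tilde\chi(u)\,du. \tag{5}$$

The integral is oriented. Since $\tilde\chi$ is symmetric in the two candidates, $\Delta(\sigma,\sigma')=-\Delta(\sigma',\sigma)$.

**Lemma 2 (Comparison inequality).** *For all candidates $\sigma=(\pi,\eta)$ and $\sigma'$,*

$$V(\pi)\le(1+\varepsilon)\,\Phi(\sigma')+\Delta(\sigma,\sigma').$$

*Proof.* Write $v=v^\star(c)$ and $\chi(u)=\mathbf 1[u\ge v]$, so that $\int_{-\infty}^t\chi=(t-v)_+$. If $u<v$, then $s(u)=0$. If $v\le u<b$, then $1\le s(u)\le M-1$. Consequently,

$$0\le\tilde\chi\le(1+\varepsilon)\chi,\qquad\chi(u)-\tilde\chi(u)\le\varepsilon\,\mathbf 1[u<b]. \tag{6}$$

Let $X=(1+\varepsilon)(y'-v)_++\int_{y'}^y\tilde\chi$. We claim that

$$X\ge0\qquad\text{and}\qquad(y-v)_+\le X+\varepsilon\eta'.$$

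If $y\le y'$, the first part of (6) gives $X\ge(1+\varepsilon)(y-v)_+$, which proves both statements. If $y>y'$, then $X\ge0$ because $\tilde\chi\ge0$. Moreover, $b\le y'+\eta'$, so the second part of (6) gives $\int_{y'}^y(\chi-\tilde\chi)\le\varepsilon\eta'$. Hence $(y-v)_+=(y'-v)_++\int_{y'}^y\chi\le X+\varepsilon\eta'$.

It follows that $R_\pi\le\eta+(y-v)_+\le\eta+\varepsilon\eta'+X$. Since $X\ge0$,

$$V(\pi)\le\eta+\varepsilon\eta'+\frac{\mathbb EX}\tau=(1+\varepsilon)\Phi(\sigma')+\Delta(\sigma,\sigma').\qquad∎$$

The comparisons $\Delta$ need not be transitive, so we choose a candidate at random from an equilibrium.

**Proposition 3 (Learning with a detector).** *Let Assumption 1 hold with $2\le M<\infty$, and let $k\ge2$. Given a detector on $k-2$ bits with error $\varepsilon$ and magnitude $A$, some $k$-probe learner satisfies*

$$\mathbb EV(\hat\pi)\le(1+\varepsilon)\,\mathrm{OPT}+CAM^2r_N/\tau.$$

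*Proof.* *Step 1: estimating the comparisons.* Restrict $\eta$ to $\{0,1/N,\dots,1\}$. On each instance, probe independent uniformly random decisions $w_1,\dots,w_k$. Define $\hat\chi$ like $\tilde\chi$ in (5), with $q(s(u))$ replaced by

$$F\big(\mathbf 1[c^\top w_3\le u],\dots,\mathbf 1[c^\top w_k\le u]\big).$$

Given the instance, $\hat\chi(u)$ has mean $\tilde\chi(u)$. The variable

$$M^2\,\mathbf 1[w_1=\pi(x),\,w_2=\pi'(x)]\int_{y'}^y\hat\chi(u)\,du$$

is computable from the probes and has mean $\mathbb E\int_{y'}^y\tilde\chi$. It is bounded by $4AM^2$, because $|y-y'|\le2$ and $A\ge q(0)=1$.

Averaging gives a matrix $\hat\Delta$ whose maximum error $\xi$ satisfies $\mathbb E\xi\le CAM^2r_N/\tau$, by (2). Replace $\hat\Delta$ by $(\hat\Delta-\hat\Delta^\top)/2$. This does not increase the error, because $\Delta$ is antisymmetric.

*Step 2: selection.* A zero-sum game with an antisymmetric matrix has value zero. Hence some distribution $\mu$ on candidates satisfies $\sum_\sigma\mu(\sigma)\hat\Delta(\sigma,\sigma')\le0$ for every $\sigma'$. Draw a candidate from $\mu$ and output its policy.

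*Step 3: conclusion.* Let $\sigma'$ consist of $\pi^\star$ and its optimal threshold in (1), rounded up to the grid. Then $\Phi(\sigma')\le\mathrm{OPT}+1/N$. Averaging Lemma 2 over $\mu$ gives the bound $(1+\varepsilon)(\mathrm{OPT}+1/N)+\xi$. Taking expectations proves the claim. ∎

### 3.5 Construction of Detectors

The error of a detector is governed by the approximate inclusion–exclusion error

$$\varepsilon_D(S)=\min\Big\{\max_{s\in\{1,\dots,S\}}|q(s)|\;:\;q\text{ a polynomial},\ \deg q\le D,\ q(0)=1\Big\}.$$

Part (ii) of the next lemma follows the idea of Buhrman et al. (1999): cancel small counts exactly and suppress the larger ones.

**Lemma 3.**

*(i) For every $K\ge0$, there is a detector on $K$ bits with error $\varepsilon_K(M-1)$.*

*(ii) For integers $1\le D\le K\le M$, there is a detector on $K$ bits with magnitude $6^D$ and error at most $\exp(-DK/(290M))$.*

*Proof.* For (i), write an optimal polynomial as $q(s)=\sum_j\beta_j(s/M)^j$. Take $F=\sum_j\beta_jI_1\cdots I_j$, where $I_1,\dots,I_K$ are the input bits. We turn to (ii).

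*Step 1: grouping.* Form $D$ disjoint groups of $g=\lfloor K/D\rfloor$ bits, and now let $I_j$ be the OR of group $j$. These variables are independent with mean $t_s=1-(1-s/M)^g$. The sequence $t_s$ increases from $t_0=0$, and $t_s\ge sg/(2M)$ whenever $sg\le M$.

Put $z=D^2g/M\ge DK/(2M)$. We will construct $Q(t)=\sum_{j\le D}\beta_jt^j$ with

$$Q(0)=1,\qquad|Q|\le1\text{ on }[0,1],\qquad|Q(t_s)|\le e^{-z/145}\text{ for }1\le s\le M. \tag{7}$$

Then $F=\sum_j\beta_jI_1\cdots I_j$ has mean $Q(t_s)$, so it has the required error.

Let $T_D$ be the Chebyshev polynomial. V. A. Markov's inequality states that if a polynomial of degree at most $D$ is bounded by 1 on $[-1,1]$, then its $j$th derivative is bounded there by $T_D^{(j)}(1)$ (Rivlin 1990). Therefore

$$|F|\le\sum_j|\beta_j|\le\sum_j\frac{2^jT_D^{(j)}(1)}{j!}=T_D(3)\le6^D.$$

*Step 2: the case $z\le144$.* For $0<a<1$, define

$$G_{n,a}(t)=T_n\Big(\frac{1+a-2t}{1-a}\Big)\Big/\,T_n\Big(\frac{1+a}{1-a}\Big).$$

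This polynomial equals 1 at zero and is bounded by 1 on $[0,1]$. Its denominator is $\cosh(2n\operatorname{artanh}\sqrt a)$, so on $[a,1]$ it is bounded by $1/\cosh(2n\sqrt a)$.

Take $Q=G_{D,\,g/(2M)}$. For $s\ge1$, we get $|Q(t_s)|\le1/\cosh\sqrt{2z}\le1/(1+z)\le e^{-z/145}$.

*Step 3: the case $z>144$.* Let $r=\lfloor z/144\rfloor\ge z/288$. Then $rg\le(Dg)^2/M\le M$. For $1\le s\le r$, put

$$n_s=\Big\lceil\sqrt{2M/(sg)}\Big\rceil\le3\sqrt{M/(sg)},\qquad H_s(t)=T_{n_s}\Big(1-\frac{2t}{t_s}\sin^2\frac\pi{4n_s}\Big).$$

Since $\sin^2(\pi/(4n_s))\le n_s^{-2}\le t_s$, we have $|H_s|\le1$ on $[0,1]$. Also $H_s(0)=1$ and $H_s(t_s)=0$. The degrees satisfy $\sum_{s\le r}n_s\le6\sqrt{rM/g}\le D/2$.

Set $n=D-\sum_{s\le r}n_s\ge D/2$ and $Q=G_{n,\,rg/(2M)}\prod_{s\le r}H_s$. This polynomial vanishes at $t_1,\dots,t_r$. For $s>r$,

$$|Q(t_s)|\le\frac1{\cosh\sqrt{rz/2}}\le\frac1{\cosh(z/24)}\le e^{-z/48}.$$

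This proves (7). ∎

## 4 Worst-Case Evaluation

We now construct instances that limit every learner, whatever its loss or reweighting. Section 4.1 treats one probe, Section 4.2 treats general 0/1 problems, and Section 4.3 treats parallel routes. Section 4.4 combines the bounds.

Every construction has a single context and 0/1 decisions. The class $\Pi$ consists of all constant policies, each of which is induced by a point prediction. By *$M$ parallel routes* we mean the shortest-path problem whose decisions are the unit vectors of $\mathbb R^M$.

Each construction is a family of distributions, called *worlds*, indexed by a hidden $j$. Suppose that any $k$ probes of one instance have the same joint distribution in all worlds. By induction over the probes, the learner's transcript and output then have the same distribution in all worlds, for every $N$.

### 4.1 One Probe

**Proposition 4.** *For $\alpha\ge1/2$ and $M\ge3$,*

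$$\frac1{1-\alpha}\Big(1-\frac1{M-1}\Big)\le\rho_1(M)\le\frac1{1-\alpha}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, take $M$ parallel routes. Let $U$ be uniform on $[0,1)$ and let $I=\mathbf 1[U\ge\alpha]$. In world $j\in\{1,\dots,M-1\}$, set

$$c_j=U-I+\tau,\qquad c_M=U+1-2I,\qquad c_i=U\ \text{ for all other }i.$$

The variable $c_j=(U+\tau)\bmod1$ is uniform. Thus one probe has the same distribution in every world.

Here $v^\star(c)=U-I$. Route $j$ has constant regret $\tau$. Route $M$ has regret $1-I$, and the remaining routes have regret $I$. Hence $\mathrm{OPT}=\tau$, and every route other than $j$ has tail regret 1. In some world, the learner outputs $j$ with probability at most $1/(M-1)$. Replacing each $c_i$ by $(c_i+1)/3$ ensures (A2) and preserves the ratio. ∎

### 4.2 Almost Linearly Many Probes Do Not Beat Two

We use the following special case of Theorem 1.2 of Sherstov (2022).

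> For every $\delta'>0$ and every $n$, there is a function $f:\{0,1\}^n\to\{0,1\}$, computed by a DNF formula whose terms have $O(1)$ literals, such that every real polynomial approximating $f$ pointwise within $1/2-1/n$ has degree $\Omega(n^{1-\delta'})$. The implied constants depend only on $\delta'$.

**Proposition 5.** *Fix $\delta\in(0,1)$ and $\alpha\ge3/4$. There is a constant $\omega=\omega(\delta)$ such that, for all sufficiently large $d$, some set $\mathcal W\subset\{0,1\}^d$ of decisions with at most $\omega$ ones has the following property. For every $N$ and every learner with $k\le d^{1-\delta}$ probes, some distribution satisfying (A2) has*

$$\mathbb EV(\hat\pi)\ge\big(2-O(1/d)\big)\,\mathrm{OPT},\qquad\mathrm{OPT}\ge1/\omega.$$

*This holds even if a probe reveals every cost coefficient used by the probed decision.*

*Proof.* *Step 1: two indistinguishable distributions.* Let $n=\lfloor(d-1)/3\rfloor$, and take $f$ as above with $\delta'=\delta/2$. Choose $\omega\ge2$ so that every term has at most $\omega-1$ literals. For large $d$, the degree lower bound exceeds $K=\lceil\omega d^{1-\delta}\rceil$.

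By linear programming duality, there is a function $\phi$ on $\{0,1\}^n$ with $\|\phi\|_1=1$ and $\sum_z\phi(z)f(z)>1/2-1/n$ that is orthogonal to all polynomials of degree at most $K$. Then $\nu_1=2\phi_+$ and $\nu_0=2\phi_-$ are probability distributions with the same marginals on every set of $K$ bits. Moreover,

$$\nu_1(f=1)-\nu_0(f=1)>1-2/n. \tag{8}$$

*Step 2: the instance.* Use $n$ *selector* coordinates, one coordinate for each of the $2n$ literals, and one *default* coordinate. Any remaining coordinates are unused. A decision $(i,T)$ consists of selector $i$ together with $T$, which is either the set of literals of one term or the default coordinate.

In world $j\in\{1,\dots,n\}$, an instance is *active* with probability $4\tau\le1$. Otherwise $c=0$. In an active instance:

- The selector costs $B_1,\dots,B_n$ are independent fair bits.
- A string $z$ is drawn from $\nu_0$ if $B_j=1$, and from $\nu_1$ if $B_j=0$.
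- A literal costs 0 if it is true under $z$, and 1 otherwise. The default coordinate costs 1.

For an active instance, $v^\star(c)=\min_iB_i+1-f(z)$.

Any $k$ probes involve at most $K$ bits of $z$. Even jointly with all selector costs, these bits have the same distribution in every world. Hence, in some world $j$, the output uses selector $j$ with probability at most $1/n$.

*Step 3: the optimum.* Any decision has regret at least 1 when the instance is active, its selector costs 1, and a fixed other selector costs 0. This event has probability $\tau$, so $\mathrm{OPT}\ge1$.

The decision $(j,\text{default})$ has regret at most $B_j+f(z)\le2$. By (8), $\nu_0(f=1)<2/n$. The regret therefore exceeds 1 with probability at most $4\tau\cdot\frac12\cdot\frac2n$, and (1) gives $\mathrm{OPT}\le1+4/n$.

*Step 4: the other selectors.* Let $i\ne j$. With probability $\tau$, the instance is active with $B_i=1$ and $B_j=0$. In that case $z\sim\nu_1$, and $(i,T)$ has regret at least 2 whenever $f(z)=1$ and $T$ has positive cost.

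The default coordinate always has positive cost. For a term $T$, the matching marginals give $\nu_1(T\text{ true})=\nu_0(T\text{ true})\le\nu_0(f=1)$. In both cases, (8) shows that the regret is at least 2 with probability at least $\tau(1-2/n)$. Thus $V(i,T)\ge2(1-2/n)$.

*Step 5: conclusion.* In the world chosen in Step 2, the ratio is at least

$$\frac{2(1-1/n)(1-2/n)}{1+4/n}\ge2-\frac{14}n.$$

Dividing all costs by $\omega$ ensures (A2). ∎

### 4.3 Parallel Routes with a Hidden Number of Fast Routes

The next lemma is the dual counterpart of Lemma 3. Interpolation at square nodes follows Špalek (2008).

**Lemma 4.** *Let $1\le D<S$ be integers and let $\varepsilon=\varepsilon_D(S)$.*

*(i) There are distributions $\nu_0,\nu_1$ on $\{0,\dots,S\}$ with the same moments up to order $D$ such that $\nu_1(s\ge1)=1$ and $\nu_0(s\ge1)=(1-\varepsilon)/(1+\varepsilon)$.*

*(ii) If $S\ge4D$, then $\varepsilon\ge\exp(-112D^2/S)$.*

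*Proof.* Call $\lambda\in\mathbb R^S$ a *$D$-rule* if $q(0)=\sum_{s=1}^S\lambda_sq(s)$ for all polynomials $q$ of degree at most $D$. Equivalently, $1-\sum_s\lambda_st^s$ has a zero of order at least $D+1$ at $t=1$. By linear programming duality, the least $\ell_1$ norm of a $D$-rule is $1/\varepsilon$.

(i) Take a rule of least norm. Since $\sum_s\lambda_s=1$, its positive part has mass $L=(1+\varepsilon)/(2\varepsilon)$ and its negative part has mass $L-1$. Set $\nu_1=\lambda_+/L$ and $\nu_0=(\delta_0+\lambda_-)/L$, where $\delta_0$ is the unit mass at zero.

(ii) First suppose that $S\ge2D^2$, and let $m=\lfloor S/D^2\rfloor\ge2$. Lagrange interpolation at the nodes $1,m,4m,\dots,D^2m$ gives a $D$-rule. Put $a=\sum_{j=1}^D(mj^2-1)^{-1}\le2/(m-1)$.

The weight at node 1 is $\prod_j\big(1+(mj^2-1)^{-1}\big)\le e^a$. The weight at node $mj^2$ has absolute value

$$\frac1{mj^2-1}\prod_{i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac1{mj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{mj^2-1}.$$

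The norm is therefore at most $e^a+2a\le e^{3a}\le e^{6/(m-1)}\le e^{18D^2/S}$.

Now suppose that $4D\le S<2D^2$. Let $D_0=\lfloor S/(4D)\rfloor$ and $r=\lceil D/D_0\rceil$. Then $1\le D_0\le D$ and $r\le2D/D_0\le16D^2/S$. The first case with $m=2$ gives a $D_0$-rule $\lambda$ on $\{1,\dots,2D_0^2\}$ of norm at most $e^6$.

The polynomial $(1-\sum_s\lambda_st^s)^r$ has constant term 1 and degree at most $2rD_0^2\le S$. It has a zero of order at least $r(D_0+1)>D$ at 1. It therefore defines a $D$-rule of norm at most $(1+e^6)^r\le e^{7r}\le e^{112D^2/S}$. ∎

**Proposition 6.** *Let $h,n\ge1$ be integers with $h+n=M$ and $\tau\le hn/(M(M-1))$. Let $1\le D\le k\le n$ and $D<S\le n$ be integers. Put $p=(h-1)/(M-1)$ and $\varepsilon=\varepsilon_D(S)$. Assume one of the following:*

- *$D=k$, in which case put $\zeta=0$;*
- *$D<k$ and $S\le Dn/(15k)$, in which case put $\zeta=Ne^{-D}$.*

*Then, for every $k$-probe learner on $M$ parallel routes with $N$ instances, some distribution satisfying (A2) has $\mathrm{OPT}\ge1/2$ and*

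$$\mathbb EV(\hat\pi)\ge\Big[1+\Big(1-\frac1M-\zeta\Big)\frac{(1-p)\,\varepsilon}{1-p\varepsilon}\Big]\mathrm{OPT}.$$

*Proof.* *Step 1: the worlds.* Take $\nu_0,\nu_1$ from Lemma 4, and put

$$\theta=\frac{1-\varepsilon}{1+\varepsilon},\qquad\kappa=\frac{\tau M}{h(1-p+p\theta)}.$$

Since $1-p=n/(M-1)$, the assumption on $\tau$ gives $\kappa\le1$. In world $j\in\{1,\dots,M\}$, an instance is active with probability $\kappa$, and otherwise $c=0$. An active instance is generated as follows.

- A uniformly random set $H$ of $h$ routes is *slow*. These routes cost 1.
- A count $s$ is drawn from $\nu_0$ if $j\in H$, and from $\nu_1$ otherwise.
- A uniformly random set of $s$ routes outside $H$ is *fast*. These routes cost 0.
- All remaining routes cost $1/2$.

*Step 2: tail regrets.* All regrets lie in $\{0,1/2,1\}$. A slow route has regret at least $1/2$, and each route is slow with probability $\kappa h/M\ge\tau$. By (1), route $i$ has tail regret

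$$V(i)=\tfrac12+\tfrac12\min\{1,\Pr(R_i=1)/\tau\}.$$

We have $R_i=1$ exactly when $i$ is slow and $s\ge1$. Given that a route $i\ne j$ is slow, route $j$ is also slow with probability $p$. Thus $\Pr(R_i=1)=\kappa\frac hM(1-p+p\theta)=\tau$, and $V(i)=1$.

For route $j$, we have $\Pr(R_j=1)=\kappa\frac hM\theta$. Hence

$$\mathrm{OPT}=\frac12\Big(1+\frac\theta{1-p+p\theta}\Big),\qquad\frac1{\mathrm{OPT}}=1+\frac{(1-p)\varepsilon}{1-p\varepsilon}. \tag{9}$$

*Step 3: what one instance reveals.* Tell the learner for free whether the instance is active and which routes are slow. This information has the same distribution in all worlds.

The indicators of the fast routes outside $H$ are exchangeable. The answers to adaptive probes can therefore be simulated from $k$ draws without replacement from these $n$ routes. Given the number $Y$ of fast routes drawn, the order of the answers is uniform. It suffices to compare the distributions of $Y$ under $\nu_0$ and $\nu_1$.

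For $0\le l\le k$,

$$\mathbb E\binom Yl=\binom kl\,\frac{\mathbb E\binom sl}{\binom nl}\in\Big[0,\frac{(kS/n)^l}{l!}\Big].$$

These quantities agree under $\nu_0$ and $\nu_1$ for $l\le D$. By inclusion–exclusion, $\Pr(Y=t)=\sum_{l=t}^k(-1)^{l-t}\binom lt\mathbb E\binom Yl$. The total variation distance between the two distributions of $Y$ is therefore at most

$$\sum_{l=D+1}^k\frac{(2kS/n)^l}{l!}.$$

This sum is empty if $D=k$. In the other case, $l!\ge(l/e)^l$ bounds each term by $(2e/15)^l\le e^{-l}$, so the sum is at most $e^{-D}$.

*Step 4: conclusion.* Consider a reference world in which $s$ is always drawn from $\nu_1$. By Step 3, the transcript in each world is within total variation distance $\zeta$ of the reference transcript. Some route $j$ is output with probability at most $1/M$ in the reference world. It is then output with probability at most $1/M+\zeta$ in world $j$. The claim follows from (9). ∎

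**Remark 2 (What does not help).** In each of the three constructions, every cost coefficient has the same marginal distribution in all worlds. The lower bounds therefore persist if the learner is given these marginals, including the exact mean cost vector. Randomizing the decision at inference time does not help either, because (1) shows that CVaR is concave under mixtures of distributions.

### 4.4 Matching Upper and Lower Bounds

**Proposition 7 (The price of $k$ probes).** *Let Assumption 1 hold with $M<\infty$, and put $\Lambda=k\min\{k,\log N\}/M$. There are absolute constants $C_1,C_2>0$ such that the following statements hold.*

*(a) For every $\alpha$, every $3\le k\le M$ and every $N\ge2$, some $k$-probe learner satisfies*

$$\mathbb EV(\hat\pi)\le\big(1+e^{-C_1\Lambda}\big)\mathrm{OPT}+\frac{CM^2\sqrt{\log(2N|\Pi|)}}{(1-\alpha)\,N^{1/4}}.$$

*(b) Let $\alpha\ge3/4$, $1\le k\le M/120$ and $N\ge M$. For every $k$-probe learner on $M$ parallel routes, some distribution has $\mathrm{OPT}\ge1/2$ and*

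$$\mathbb EV(\hat\pi)\ge\big(1+e^{-C_2\Lambda}\big)\mathrm{OPT}.$$

*(c) For $\alpha\ge3/4$ and $3\le k\le M/120$,*

$$1+e^{-C_2k^2/M}\le\rho_k(M)\le1+e^{-C_1k^2/M}.$$

*(d) For $\alpha\ge1-1/M$ and $2\le k\le M-2$,*

$$1+\Big(1-\frac1M\Big)\varepsilon_k(M-1)\le\rho_k(M)\le1+\varepsilon_{k-2}(M-1).$$

*The upper bound in (d) holds for every $\alpha$.*

*Proof.* (a) Use Lemma 3(ii) with $K=k-2\ge k/3$ and $D=\min\{K,\lceil(\log N)/8\rceil\}$. Then $DK/M\ge\Lambda/24$ and $6^D\le6N^{1/4}$. Apply Proposition 3.

(b) Apply Proposition 6 with

$$h=\lfloor M/2\rfloor,\qquad D=\min\{k,\lceil2\log N\rceil\},\qquad S=\lfloor Dn/(15k)\rfloor.$$

We have $hn/(M(M-1))>1/4\ge\tau$ and $n\ge M/2\ge60k$. Thus $4D\le S\le n$ and $S\ge DM/(60k)$, so Lemma 4(ii) gives $\varepsilon\ge e^{-CDk/M}$.

Also $\zeta\le1/N\le1/M$ and $p\le1/2$. The ratio therefore exceeds 1 by at least

$$\Big(1-\frac2M\Big)\frac\varepsilon{2-\varepsilon}\ge e^{-4/M}\varepsilon^2\ge e^{-C_2\Lambda}.$$

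The last step uses $1/M\le Dk/M\le3\Lambda$.

(c) For the upper bound, let $N\to\infty$ in (a). For the lower bound, we may assume $N\ge M$, since a learner can ignore instances. Apply (b), using $\Lambda\le k^2/M$. Because $\mathrm{OPT}\ge1/2$, an additive error $\gamma$ changes the ratio by at most $2\gamma$.

(d) Lemma 3(i) and Proposition 3 give the upper bound as $N\to\infty$. Proposition 6 with $h=1$, $S=n=M-1$ and $D=k$ gives the lower bound. ∎

**Remark 3 (Probes versus instances).** Fix $\alpha\ge3/4$ and a target ratio in $(1,2)$. Consider $M\to\infty$ parallel routes with a single context and $N\ge M^9$, so that the additive term in (a) vanishes. By (a) and (b), the number of probes needed to reach the target with vanishing additive error is

$$\Theta\big(\max\{\sqrt M,\ M/\log N\}\big).$$

With polynomially many instances, a fraction of order $1/\log M$ of all routes must therefore be observed *on the same instance*.

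## 5 Conclusion

Minimizing the CVaR of regret requires joint observations of different decisions. In the worst case over feasible sets, and for $\alpha\ge3/4$, one probe gives exactly the ratio of risk-neutral learning, and any fixed number $k\ge2$ of probes gives exactly 2. Improving on 2 by a constant can require more than $d^{1-\delta}$ probes. The full feedback assumed by Mandi et al. (2026) therefore cannot be weakened much in general if the goal is near-optimal tail regret. If a factor of 2 is acceptable, two observed decisions per instance suffice.

**Limitations and future work.** Our learners choose their own probes and enumerate the policy class, so they are not efficient training procedures. The exponent in Remark 1 grows with $1/((1-\alpha)\gamma)$, and we do not know whether this is necessary. The constants $C_1$ and $C_2$ do not match, and we have not determined the optimal ratios at small risk levels. Finally, the feasible sets in Proposition 5 are specially constructed. For shortest paths with $d$ edges and unlimited data, our results place the number of probes needed to beat 2 by a constant between order $\sqrt d$ and $d$.
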